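# Limits of Transfer Learning for the Shared Low-rank Component of High-dimensional Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning for time series rests on the expectation that a component common to many series can be estimated as if they formed one long sample. We determine when this is true. We study $K$ independent $p$-dimensional vector autoregressions of length $n\le p$ with transition matrices $L+S_k$. The shared matrix $L$ has rank $r$, each $S_k$ has at most $d\ge\log p$ nonzero entries per row and column, and the noise covariances are unknown and may differ. The minimax squared error for $L$ passes through three phases. It equals the pooled rate $rp/(nK)$ until $K$ is about $p/d^2$. It then stalls at $rd^2/(n\log K)$, up to powers of $\log p$, until $K=e^{d}$. Once $\log K\gtrsim d\log^2p$, it falls to the limit set by identifiability. In particular, series shorter than $d^2$ reveal the shared component only when there are about $\exp(d^2/n)$ of them, although each series can estimate its own sparse equations. The lower bound holds for every estimator, and the upper bounds of the first two phases are attained in polynomial time.

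## 1 INTRODUCTION

The vector autoregressive (VAR) model $X_t=B'X_{t-1}+\epsilon_t$ is a standard description of economic, neural and video data. In high dimensions its transition matrix is usually taken to be sparse (Basu and Michailidis, 2015), or the sum of a low-rank matrix $L$ and a sparse one (Basu et al., 2019). Estimating $L$ takes at least of order $p$ observations, which one series often cannot supply. Ma and Safikhani (2025) therefore proposed to borrow from other series that share $L$ and have their own $s$-sparse parts. Their Theorem 1 states the error bound $(rp+s\log p)/N$, where $N$ is the total sample size, and asks only that each series have length of order $\log p$. Many short series would then be as good as one long one.

Related analyses carry an extra term. Fan et al. (2026) assume that at most a fraction $\pi$ of the series deviate at any given entry. Under compatibility and initialization conditions they obtain, up to logarithms, the pooled rate plus $\pi s/n$. Pal et al. (2024) and Huang et al. (2025) use similar diversity conditions in regression. These upper bounds do not say whether the errors made on the sparse parts can be averaged away as series accumulate. This is an incidental parameter problem (Neyman and Scott, 1948), and to our knowledge its minimax rate has not been determined.

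Suppose that we have $K$ series of length $n$, and that each sparse part has degree at most $d$. Under the conditions of Section 2, with $d\ge\log p$ and $n\ge C_0d\log^2p$, we prove the following.

| Number of series | Minimax value of $\mathbb E\Vert\widehat L-L\Vert_F^2$ |
|---|---|
| $K\le p/(d^2\log p)$ | $r\,(1\wedge p/N)$, up to constants |
| $p/(d^2\log p)\le K\le e^d$ | $r\left(1\wedge\dfrac{d^2}{n\log(pK)}\right)$, up to a factor $C\log^5p$ |
| $K\ge\exp(C_0d\log^2p)$ | $rd^2\theta^2$, up to constants |

Here $\theta$ bounds the entries of $L$. The slack in the second row does not depend on $K$. Beyond the first phase, then, length and number of series are exchanged through $n\log K$, not $nK$.

The contributions are: (1) a lower bound for all $n$ and $K$, which shows that the pooled bound above cannot hold uniformly in $K$; (2) estimators that match it in each phase with no diversity condition; (3) moment conditions free of the sparse parts, which end the second phase.

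The logarithm has a known counterpart: the estimation of a Gaussian location when a fraction of the means is shifted (Kotekal and Gao, 2025; Diakonikolas et al., 2026). A barrier at sparsity $\sqrt n$ is also known for confidence intervals from a single regression (Cai and Guo, 2017). Three difficulties separate our problem from these.

- (a) With $n\le p$, temporal dependence and unknown covariances, a series does not provide a Gaussian observation of its own transition matrix.
- (b) A least favorable prior must keep exponentially many series uniformly stable.
- (c) A degree bound is a hard constraint inside every series. This produces the third phase, which the location model does not have.

Section 2 gives the model, Section 3 the procedures and results, and Section 4 a discussion. Proofs are in the Appendix.

**Notation**: For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and largest-entry norms, and $A_{\cdot j}$ is column $j$. A *line* is a row or a column. For a vector, $\|u\|_{[d]}$ is the Euclidean norm of its $d$ largest entries in absolute value. We write $\ell=\log p$ and $m=\log(pK)$. Constants $c,C,C_0,C_1,\dots$ depend only on $\kappa$ below, and $C_0$ is sufficiently large.

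## 2 MODEL FORMULATION

We observe $X^{(k)}_0,\dots,X_n^{(k)}$ from $K$ independent stationary series, one of which may be regarded as the target:
$$X_t^{(k)}=B_k'X_{t-1}^{(k)}+\epsilon_t^{(k)},\qquad B_k=L+S_k,\qquad \epsilon_t^{(k)}\overset{iid}\sim N(0,\Sigma_k).\tag{1}$$
Let $N=nK$ and $\Gamma_k=\mathrm{Cov}(X_t^{(k)})$. For a fixed $\kappa\ge2$ and integers $r,d\ge1$, the parameter space is defined by three conditions.

- **(A1)** $\Sigma_k\succeq\kappa^{-1}I$ and $\Gamma_k\preceq\kappa I$.
- **(A2)** $\mathrm{rank}(L)\le r$, $\|L\|_2\le1$ and $\|L\|_\infty\le\theta$.
- **(A3)** Every line of every $S_k$ has at most $d$ nonzero entries.

Condition (A1) follows from the usual bounds on the spectral density. The entry bound in (A2) is the spikiness constraint of Agarwal et al. (2012), also used by Ma and Safikhani. The $S_k$ are otherwise arbitrary. The minimax risk over this space is
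$$\mathcal R=\inf_{\widehat L}\sup\mathbb E\|\widehat L-L\|_F^2 .$$
The estimator $\widehat L=0$ gives $\mathcal R\le r$. For the upper bounds we assume

- **(B)** $r/p\le\theta\le(np)^{-1/2}$.

This is the short-series regime. It forces $n\le p$, and each column of $L$ has norm at most $n^{-1/2}$, the noise level of one series.

## 3 ESTIMATION PROCEDURE AND THEORETICAL RESULT

We state the lower bound first, followed by one procedure for each phase. Every procedure ends with the map $\Pi$, which keeps the top $r$ singular components of a matrix and caps their singular values at one. An infeasible program returns zero.

### 3.1 A Lower Bound for Every Estimator

**Theorem 1.** *Suppose that $4rd\le p$ and $\theta\ge r/p$. For all $n,K\ge1$,*
$$\mathcal R\ge cr\min\left\{1,\ \frac pN+\frac{d^2\,(pK)^{-2/(d+1)}}{m\,(n+m\log^2m)}+d^2\theta^2\right\}.$$
*This holds even if $\Sigma_k=I$ is known. For every estimator, some parameter produces an error of this order with probability at least $1/16$.*

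If $\ell\vee\log K\le d$ and $n\ge C_0d\ell^2$, the middle term is of order $d^2/(nm)$. No estimator then improves on $\widehat L=0$ by more than a constant factor while $m\le d^2/n$. For example, take $d=p^{0.2}$ and $n=p^{0.3}$. Each series estimates every column of its own $S_k$ consistently (Proposition 1), but $L$ requires more than $\exp(cp^{0.1})$ series.

**Remark 1.** Take $r=1$, $\theta=1/p$, $d=\lceil2\log p\rceil$, $n=\lceil\sqrt p\rceil$ and $K=p^2$. The growth conditions in Theorem 1 of Ma and Safikhani (2025) hold with $s=pd$, and its bound is of order $p^{-3/2}\log^2p$. The lower bound above is of order $p^{-1/2}\log p$. Their bound therefore cannot hold uniformly in $K$ for any estimator. Non-identifiability, which contributes only $p^{-2}\log^2p$, is not the cause.

**Remark 2.** Diversity does not remove the middle term. In its proof the $S_k$ are independent given $L$, and each entry is nonzero with probability $\pi\lesssim rd/p$. With $s=pd$ and $\pi\asymp rd/p$, the extra term $\pi s/n$ of Fan et al. (2026) is $rd^2/n$. Up to logarithms, a term of that order is unavoidable.

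### 3.2 Phase 1: Pooling

Given $\nu$ time points $t$ of one series, let $\mathcal X,\mathcal Y,\mathcal E$ have rows $X_t',X_{t+1}',\epsilon_{t+1}'$. Put $\widehat\Gamma=\mathcal X'\mathcal X/\nu$ and $\delta=\sqrt{d\ell/\nu}$. We use a variant of the Dantzig selector (Candès and Tao, 2007):
$$\widehat\beta_{\cdot j}\in\arg\min\left\{\|\beta\|_1:\ \|\mathcal X'(\mathcal Y_{\cdot j}-\mathcal X\beta)/\nu\|_{[d]}\le C_1\delta\right\}.\tag{2}$$

**Algorithm 1: Pooled estimation.** Use $K'=K\wedge p$ of the series. Return zero if $nK'<C_0p$.

**Step 1.** For each series, compute (2) on its first $\lfloor n/3\rfloor$ transitions. Find $z\in[0,1]^{p\times p}$ with row sums at most $d$ and
$$\sum_i(1-z_{ij})\widehat\beta_{ij}^2\le C_2^2\delta^2\quad\text{for all }j.$$
Set $(\widehat S_k)_{ij}=\widehat\beta_{ij}\mathbf 1\{z_{ij}\ge1/2\}$.

**Step 2.** On the last $\lfloor n/3\rfloor$ transitions, compute
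$$\widehat L=\Pi\Big(\big(\textstyle\sum_k\mathcal X_k'\mathcal X_k\big)^{-1}\sum_k\mathcal X_k'(\mathcal Y_k-\mathcal X_k\widehat S_k)\Big).$$

**Theorem 2.** *Assume (B) and $n\ge C_0d\ell$. Algorithm 1 satisfies*
$$\mathbb E\|\widehat L-L\|_F^2\le Cr\left(\frac pN+\frac{d^2\log p}n\right).$$

This gives the first row of the table. It also gives the second row when $\log K\le C_0\ell^2$. For polynomial $K$ the gap to Theorem 1 is only a factor $C\ell^2$.

### 3.3 Phase 2: Trading Length for Number of Series

The second term of Theorem 2 comes from coefficients too small to be detected in their own series. To suppress them, we estimate a polynomial of each entry of $B_k$ that is nearly linear at zero and uniformly small elsewhere. The estimate from one series has a very large variance but almost no bias, so it can be averaged.

Step 2 below is the debiasing of Javanmard and Montanari (2014). Step 3 is a stochastic Neumann series, as in Agarwal et al. (2017); see also Kong and Valiant (2018).

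**Algorithm 2: Polynomial filtering.** Let $g=\lceil C_3\ell\rceil$, $\alpha=C_4(\sqrt{\ell m/n}+d\ell^2/n)$ and $R=3\alpha$. Let $M$ be the largest odd integer not exceeding $c\log K/\ell^2$. Run Steps 1–4 on each series.

**Step 1.** Keep the pairs $(x_s,y_s)=(X_{sg},X_{sg+1})$, $0\le s<\lfloor n/g\rfloor$, and split them into two halves.

**Step 2.** On the first half, compute (2). Using $\mathcal X$ only, find $w_1,\dots,w_p$ with $\|\widehat\Gamma w_i-e_i\|_{[d]}\le C_1\delta$ and $w_i'\widehat\Gamma w_i\le2\kappa$. Set
$$\check S_{ij}=\widehat\beta_{ij}+w_i'\mathcal X'(\mathcal Y_{\cdot j}-\mathcal X\widehat\beta_{\cdot j})/\nu.$$

**Step 3.** Take $2d+2$ disjoint batches of $g$ pairs from the second half. In each batch, start from $Z=0$ and update $Z\leftarrow Z+x_s(y_s-Z'x_s)'/(2\kappa)$. Call the results $Z^{(1)},\dots,Z^{(2d+2)}$.

**Step 4.** If $|\check S_{ij}|>\alpha$, set $(Q_k)_{ij}=0$. Otherwise compute
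$$t_0=1,\qquad t_1=Z^{(1)}_{ij}/R,\qquad t_{u+1}=2(Z^{(u+1)}_{ij}/R)\,t_u-t_{u-1},$$
and set $(Q_k)_{ij}=(-1)^{(M-1)/2}Rt_M/M$.

**Output.** $\widehat L=\Pi(K^{-1}\sum_kQ_k)$.

**Theorem 3.** *Assume (B), $n\ge C_0d\ell^2$ and $C_0\ell^2\le\log K\le d$. Algorithm 2 satisfies*
$$\mathbb E\|\widehat L-L\|_F^2\le Cr\,\frac{d^2\log^5p}{n\log K}.$$

Thus the exponent $d^2/n$ required by Theorem 1 is correct up to powers of $\log p$. Algorithms 1 and 2 use only convex programs and linear algebra, and run in time polynomial in $N$ and $p$.

### 3.4 Phase 3: Eliminating the Sparse Components

Any $d+1$ entries in a line of $B_k-L$ have product zero, whatever $S_k$ is. This yields moment conditions free of the incidental parameters, in the spirit of Bonhomme (2012).

Let $\varrho=p^{-10}$. For a line, a candidate matrix $\Lambda$ and $h\in\{d,d+1\}$, use the matrices of Step 3 above to form
$$U_h(\Lambda)=\frac1K\sum_k\sum_{(e_1,\dots,e_h)}\prod_{u=1}^h\left[(Z_k^{(2u-1)}-\Lambda)_{e_u}(Z_k^{(2u)}-\Lambda)_{e_u}+\varrho\right].$$
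The inner sum runs over ordered tuples of distinct positions in the line. Choose $\Lambda$ such that
$$\|\Lambda\|_\infty\le\theta\quad\text{and}\quad U_{d+1}(\Lambda)\le4(d+1)p\varrho\,U_d(\Lambda)\ \text{ for every line},\tag{3}$$
and set $\widehat L=\Pi(\Lambda)$.

**Theorem 4.** *Assume (B), $n\ge C_0d\ell^2$ and $\log K\ge C_0d\ell^2$. Computed from $\lceil\exp(C_0d\ell^2)\rceil$ of the series, this estimator satisfies $\mathbb E\|\widehat L-L\|_F^2\le Crd^2\theta^2$.*

Condition (B) and $n\ge C_0d\ell$ imply $4rd\le p$ and $d\theta\le1$. Theorem 1 therefore applies throughout, and Theorems 1–4 give the table in Section 1.

## 4 DISCUSSION

Additional series improve the estimate of a shared low-rank component at the pooled rate only until there are about $p/d^2$ of them. After that, for any realistic number of series, accuracy is governed by their length. The obstruction consists of sparse coefficients near the noise level, which together imitate a common factor.

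Some questions remain open. The second phase is determined only up to powers of $\log p$, and its end is located only between $\log K=d$ and $\log K=C_0d\log^2p$. For $d$ much smaller than $\log p$, Theorems 1, 2 and 4 remain valid but do not match in the middle range. We do not claim that (3) can be solved efficiently, and the procedures take $r,d,\kappa$ and $\theta$ as known. Unequal lengths and non-Gaussian noise are not treated.

## References

Agarwal, A., Negahban, S. and Wainwright, M. (2012). Noisy matrix decomposition via convex relaxation. *Ann. Statist.* 40.

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *JMLR* 18.

Basu, S., Li, X. and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Trans. Signal Process.* 67.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

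Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.* 45.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2.

Diakonikolas, I., Iakovidis, G., Kane, D. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Fan, Z., Zhang, X., Li, G. and Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2025). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. *JASA*.

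Ivanov, K. and Totik, V. (1990). Fast decreasing polynomials. *Constr. Approx.* 6.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Ma, M. and Safikhani, A. (2025). Transfer learning for high-dimensional reduced rank time series models. arXiv:2504.15691.

Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Pal, S. et al. (2024). Sample-efficient personalization: modeling user parameters as low rank plus sparse components. *AISTATS*.

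Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

# Appendix

Section A collects standard facts. Sections B and C contain lemmas and propositions, and Section D proves the theorems. In the upper bounds $p\ge n\ge C_0$, so $p$ may be taken large.

## A Prior Knowledge for VAR Model in High-dimensions

Let $\rho=(1-\kappa^{-2})^{1/2}$. From $\Gamma=B'\Gamma B+\Sigma$ and (A1),
$$(B^t)'\Gamma B^t\preceq\rho^{2t}\Gamma,\qquad\|B^t\|_2\le\kappa\rho^t.\tag{4}$$
Hence the covariance matrix of a stacked path is at most $CI$.

By (4), the mutual information between $X_0$ and $X_t$ is at most $-\frac p2\log(1-\rho^{2t})$. By the Markov property and Pinsker's inequality, two stretches of a series that are $C\ell$ steps apart are within total variation $p^{-10}$ of being independent.

If $u,v\in\mathbb R^\nu$ are centered and jointly Gaussian with covariances at most $CI$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
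$$\mathbb P\big(|u'v-\mathbb Eu'v|>C'(\sqrt{\nu x}+x)\big)\le2e^{-x}.\tag{5}$$

The operator norm of a matrix is at most its largest absolute line sum. Bernstein's inequality states that a trigonometric polynomial of degree $D$ bounded by one has derivative bounded by $D$.

Finally, Weyl's inequality gives $\|\Pi(Y)-Y\|_2\le\|Y-L\|_2$. Since $\Pi(Y)-L$ has rank at most $2r$,
$$\|\Pi(Y)-L\|_F^2\le8r\,(1\wedge\|Y-L\|_2^2).\tag{6}$$
Events of probability $O(p^{-5})$ are therefore negligible in Theorems 2–4.

## B Useful Lemmas with Proofs

The first lemma follows the moment matching method of Lepski et al. (1999) and Cai and Low (2011). A fast decreasing polynomial (Ivanov and Totik, 1990) supplies the light tails needed for stability.

**Lemma 1.** *Let $\mu=3^h$ with $h\ge1$, let $0<\varepsilon\le1/8$, and put $\tau_0=\sin(\varepsilon/\mu)$. There is a random variable $\zeta\in[-1,1]$ such that*

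1. *$\mathbb P(\zeta\ne\tau_0)\le10\varepsilon$;*
2. *$\mathbb E\zeta^j=0$ for odd $j\le\mu$;*
3. *$\mathbb E|\zeta|e^{\mu|\zeta|/(5h)}\le108\varepsilon/\mu$.*

**Proof.** For odd $D$, define $F_D(\sin t)=\{\sin Dt/(D\sin t)\}^2$. This is an even polynomial of degree below $2D$, with $F_D(0)=1$ and $0\le F_D(x)\le1\wedge(Dx)^{-2}$ on $[-1,1]$. Let
$$W=F_\mu\prod_{i=1}^hF_{3^i}^{\lfloor3^{h-i}/h\rfloor}.$$
Then $W$ is even, $0\le W\le1$ and $\deg W\le4\mu$. Bernstein's inequality gives $W(\tau_0)\ge1-4\varepsilon\ge1/2$.

If $|x|\ge3/\mu$, choose $i\le h$ with $3\le3^i|x|<9$. Then $F_{3^i}(x)\le1/9$, and its exponent in $W$ is at least $\mu|x|/(9h)-1$. Hence
$$W(x)\le9F_\mu(x)e^{-\mu|x|/(5h)}.\tag{7}$$
This bound is trivial for $|x|<3/\mu$.

Consider the odd polynomials of degree at most $5\mu$, with the supremum norm on $[-1,1]$. By Bernstein's inequality, the functional $P\mapsto-P(\tau_0)$ has norm at most $5\varepsilon$. By the Hahn–Banach theorem it is represented by a signed measure of total mass at most $5\varepsilon$ in absolute value. Reflecting its negative part through the origin gives a positive measure $\lambda$ that represents the same functional.

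Let $\zeta$ have law proportional to $W\,(\delta_{\tau_0}+\lambda)$. The normalizing mass is at least $1/2$, which gives claim 1. Taking $P=x^jW$ gives claim 2. For claim 3, use (7) and $|x|F_\mu(x)\le|x|\wedge\mu^{-1}$ to get the bound $18(\tau_0+5\varepsilon/\mu)$. ∎

The next inequality is familiar from volume sampling (Deshpande et al., 2006).

**Lemma 2.** *For $a\in[0,\infty)^p$, let $E_h(a)$ be the sum of $a_{e_1}\cdots a_{e_h}$ over ordered tuples of distinct indices. Let $\mathrm{tail}(a)$ be the sum of all but the $d$ largest entries. Then*
$$\mathrm{tail}(a)E_d(a)\le E_{d+1}(a)\le(d+1)\,\mathrm{tail}(a)E_d(a).$$

**Proof.** The entries outside any $d$-tuple sum to at least $\mathrm{tail}(a)$. This gives the first bound. Every $(d+1)$-tuple has, in one of its $d+1$ places, an index outside the $d$ largest. This gives the second. ∎

## C Propositions with Their Proofs

This section concerns one series, whose index we drop. Condition (B) is assumed.

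**Proposition 1.** *Let $\nu\ge Cd\ell$. With probability at least $1-p^{-10d}$, the vectors $w_i$ of Algorithm 2 exist, and for all $j$,*
$$\|\widehat\beta_{\cdot j}-S_{\cdot j}\|_2\le C_2\delta,\qquad\|\widehat\beta_{\cdot j}-S_{\cdot j}\|_1\le2C_2\sqrt d\,\delta,\qquad L_{\cdot j}'\widehat\Gamma L_{\cdot j}\le2\kappa/n.$$

**Proof.** Apply (5) with $x=Cd\ell$ over $1/4$-nets of the $d$-sparse unit vectors, and note that $\|\Gamma L_{\cdot j}\|_2\le\kappa n^{-1/2}\le\kappa\delta$. With the stated probability:

- $|u'(\widehat\Gamma-\Gamma)v|\le C\delta$ for all $d$-sparse unit vectors $u,v$;
- every $S_{\cdot j}$ is feasible in (2);
- every $w_i=\Gamma^{-1}e_i$ is feasible, and $L_{\cdot j}'\widehat\Gamma L_{\cdot j}\le2\kappa/n$.

Let $u=\widehat\beta_{\cdot j}-S_{\cdot j}$. Minimality of the $\ell_1$ norm gives $\|u\|_1\le2\sqrt d\|u\|_2$. Sorting the entries into blocks of size $d$ writes $u$ as a sum of $d$-sparse vectors whose norms add to at most $\|u\|_2+\|u\|_1/\sqrt d\le3\|u\|_2$. In particular,
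$$|v'u|\le3\|v\|_{[d]}\|u\|_2\quad\text{for every }v.\tag{8}$$
Since $\|\widehat\Gamma u\|_{[d]}\le2C_1\delta$,
$$\kappa^{-1}\|u\|_2^2\le u'\widehat\Gamma u+9C\delta\|u\|_2^2\le6C_1\delta\|u\|_2+9C\delta\|u\|_2^2.$$
The claim follows because $\delta$ is small. ∎

Coupling the thinned pairs to independent ones would leave an error far larger than $1/K$. The next proposition gives exact conditional independence instead.

**Proposition 2.** *Let $n\ge C_0d\ell^2$. On an enlarged probability space there is a random vector $G$, with $\mathbb P(\|G\|_2>p^{-23})\le e^{-p^2}$, that has the following properties.*

1. *Given $G$, the vectors $x_s$ and $y_s-B'x_s$ are all independent and Gaussian. Their means are subvectors of $G$, and their covariances are $(1-p^{-50})\Gamma$ and $(1-p^{-50})\Sigma$.*
2. *If $\|G\|_2\le p^{-23}$, then*
$$\|\mathbb E[Z^{(u)}\mid G]-B\|_2\le p^{-20},\qquad\mathbb E[\|Z^{(u)}\|_2^2\mid G]\le e^{C\ell^2}.$$

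**Proof.** Let $V$ stack the vectors $(X_{sg},\epsilon_{sg+1})$. Put $\Xi=\mathrm{diag}(\Gamma,\Sigma)$ and $\gamma=p^{-50}$. By (4), $\mathrm{Cov}(V)=I\otimes\Xi+E$ with $\|E\|_2\le C\rho^g\le\gamma/\kappa$, provided $C_3$ is large.

The matrix $\gamma I\otimes\Xi+E$ is therefore positive semidefinite and at most $2\kappa\gamma I$. We may write $V=\widetilde V+G$, with independent centered Gaussian terms of covariances $(1-\gamma)I\otimes\Xi$ and $\gamma I\otimes\Xi+E$. The dimension of $G$ is at most $2p^2$, so a chi-square tail bound gives the probability claim. Property 1 is immediate.

For property 2, write an update as
$$Z-B\ \leftarrow\ \Big(I-\frac{x_sx_s'}{2\kappa}\Big)(Z-B)+\frac{x_s(y_s-B'x_s)'}{2\kappa}.$$
Given $G$, the new pair is independent of $Z$. The first factor has mean of norm at most $1-1/(4\kappa^2)$, and the last term has mean of norm at most $p^{-46}$. After $g$ steps the bias is at most $p^{-20}$.

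Each update multiplies $1+\|Z\|_2$ by at most $1+\|x_s\|_2^2+\|x_s\|_2\|y_s\|_2$. These factors are conditionally independent with $L^2$ norm at most $Cp$, and $(Cp)^{2g}\le e^{C'\ell^2}$. ∎

**Proposition 3.** *Under the conditions of Theorem 3, with probability $1-O(p^{-5})$, every series satisfies $\|G\|_2\le p^{-23}$ and $\|\check S-S\|_\infty\le\alpha$.*

**Proof.** Here $\nu\asymp n/\ell$, and
$$\check S_{ij}-S_{ij}=(e_i-\widehat\Gamma w_i)'(\widehat\beta_{\cdot j}-S_{\cdot j})+w_i'\widehat\Gamma L_{\cdot j}+w_i'\mathcal X'\mathcal E_{\cdot j}/\nu.$$
On the event of Proposition 1, the first term is at most $C\delta^2\le Cd\ell^2/n$ by (8). The second is at most $2\kappa/\sqrt n$ by the Cauchy–Schwarz inequality.

Given $G$ and $\mathcal X$, the third term is Gaussian, with variance at most $2\kappa^2/\nu$ and mean at most $C\|G\|_2$ in absolute value. When $\|G\|_2\le p^{-23}$, it exceeds $C\sqrt{m/\nu}$ with probability at most $(pK)^{-10}$. Take a union bound over entries and over the $K\le e^d$ series. ∎

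## D Proof of Theorems

### D.1 Proof of Theorem 1

**Reduction.** Let $q=\lfloor p/(2r)\rfloor$, so that $q\ge d$ and $q\ge p/(4r)$. Take $\Sigma_k=I$. Let $B_k$ vanish except for an $rq\times rq$ block $A_k$ that leads from one set of coordinates $x$ to a disjoint set $y$. Then $x_t$ is standard white noise and $y_t=A_k'x_{t-1}+\text{noise}$. The series is always stationary, and (A1) holds if $\|A_k\|_2\le1$. After revealing $x_{-1}$, each series amounts to $n+1$ independent regression pairs.

Divide the rows of the block into $r$ groups of size $q$. A *cell* is one group of rows in one column. Suppose that $L$ equals $\sigma_j\tau$ on each of $J$ cells, with independent uniform signs $\sigma_j$, and vanishes elsewhere. Suppose also that:

- flipping one sign changes the law of the data, averaged over any prior on the $S_k$, by at most $1/2$ in total variation;
- the prior leaves the parameter space with probability at most $1/8$.

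Estimate each sign by the sign of the sum of $\widehat L$ over its cell. Each mistake costs at least $q\tau^2$. By Assouad's argument, the expected number of mistakes is at least $J/4$. Parameters outside the space account for at most $J/8$. Hence
$$\mathcal R\ge Jq\tau^2/8.\tag{9}$$
There are at most $J$ mistakes, so some admissible parameter produces at least $J/16$ of them with probability at least $1/16$.

We treat the three terms separately.

**The pooled term.** Use all $J=r^2q$ cells, with $S_k=0$ and $\tau^2=c/\{q(N\vee p)\}$. Neighboring laws have Kullback–Leibler divergence $2K(n+1)q\tau^2\le4c$. The $r\times rq$ sign matrix has norm at most $C\sqrt p$ with probability $7/8$. On this event $\|L\|_2\le1$ for small $c$, and $\tau\le\theta$. Then (9) gives $\mathcal R\ge cr(1\wedge p/N)$.

**The identifiability term.** Let $A$ have $r$ disjoint $d\times d$ blocks with entries $\theta\wedge d^{-1}$. The choices $(L,S_k)=(A,0)$ and $(0,A)$ give the same law. Thus $\mathcal R\ge r(1\wedge d^2\theta^2)/4$.

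**The middle term.** Let $\mu=3^h$ be the least power of three with $\mu\ge\log(100pK)$. The risk is nonincreasing in $n$, so we may replace $n$ by $n\vee\mu h^2$. Set
$$a=\sqrt{\frac{\mu}{700n}},\qquad q\varepsilon=\frac d{300}(pK)^{-1/(d+1)}\wedge\frac{\mu}{216a},\qquad\tau=a\tau_0,$$
with $\tau_0$ and $\zeta$ from Lemma 1. Use the $J=rq$ cells in the $r$ diagonal $q\times q$ blocks. Then $L$ has rank $r$, $\|L\|_2=q\tau\le1/216$ and $\tau\le\theta$.

In cell $j$, let the entries of $A_k$ be $\sigma_j\xi$, where the $\xi$ are independent copies of $a\zeta$ across entries and series. All other entries are zero. Put $S_k=B_k-L$.

*The prior is admissible.* An entry of $S_k$ is nonzero with probability at most $10\varepsilon$. A given line therefore violates (A3) with probability at most
$$\{10eq\varepsilon/(d+1)\}^{d+1}\le1/(100pK).$$
Next put $t=\mu/(5ha)$, and note that $t\ge2\mu$ because $n\ge\mu h^2$. Lemma 1 gives
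$$\mathbb Ee^{t|\xi|}\le1+t\,\mathbb E|\xi|e^{t|\xi|}\le1+108ta\varepsilon/\mu\le e^{t/(2q)}.$$
So a given line of $A_k$ has absolute sum above one with probability at most $e^{-t/2}\le1/(100pK)$. There are at most $pK$ lines to check. The prior thus lies in the parameter space with probability at least $0.98$.

*Neighbors are indistinguishable.* Given the regressors, the equations are independent, and $\sigma_j$ enters only one of them. In one series its response is $\sigma_j\sum_{i\le q}\xi_i\mathbf x_i$ plus standard noise, where $\mathbf x_i\in\mathbb R^{n+1}$.

Change the signs of the terms one at a time. Each change costs at most the total variation distance between $U+\eta$ and $-U+\eta$, where $U=\|\mathbf x_i\|_2\,\xi$ and $\eta\sim N(0,1)$. Except with probability $e^{-n}\le e^{-\mu}$, we have $\|\mathbf x_i\|_2^2\le7n$, and then $U^2\le\mu/100$.

The density of $U+\eta$ relative to $\eta$ has the Hermite expansion $\sum_v(\mathbb EU^v)H_v/v!$. By the Cauchy–Schwarz inequality and Lemma 1, the distance is at most
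$$\Big(\sum_{v\text{ odd}}\frac{(\mathbb EU^v)^2}{v!}\Big)^{1/2}\le\Big(\sum_{v>\mu}\frac{(\mu/100)^v}{v!}\Big)^{1/2}\le e^{-\mu}.$$
Summing over terms and series gives at most $2Kqe^{-\mu}\le0.02$.

Now (9) yields $\mathcal R\ge r(q\tau)^2/8$, and
$$q\tau\ge\frac{2qa\varepsilon}{\pi\mu}\ge c\Big(1\wedge\frac{d\,(pK)^{-1/(d+1)}}{\sqrt{n\mu}}\Big).$$
Since $\mu\asymp m$ and $h\asymp\log m$, the theorem follows. ∎

### D.2 Proof of Theorem 2

If $nK'<C_0p$, then $K'=K$ and the bound is trivial. Otherwise, work on the event of Proposition 1 for all $K'\le p$ series.

The indicator of the support of $S_k$ is a feasible $z$. For any feasible $z$, rounding keeps at most $2d$ entries per row. It removes squared norm at most $2C_2^2\delta^2$ from each column. So $D_k=S_k-\widehat S_k$ has at most $3d$ nonzero entries per row, and its columns have norm at most $3C_2\delta$. By the Cauchy–Schwarz inequality,
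$$\|D_kv\|_2^2\le3d\sum_{i,j}(D_k)_{ij}^2v_j^2\le27C_2^2d\delta^2\|v\|_2^2.$$
Hence $\|D_k\|_2\le Cd\sqrt{\ell/n}$.

By Section A, we may treat the last thirds as independent of the $D_k$, at a cost of $p^{-9}$ in probability. Let $N'=K'\lfloor n/3\rfloor$. Apply (5) to the pooled data with $x=Cp$, over nets of the unit sphere. With probability $1-Ce^{-p}$,
$$\sum_k\mathcal X_k'\mathcal X_k\succeq cN'I,\qquad\Big\|\sum_k\mathcal X_k'\mathcal E_k\Big\|_2\le C\sqrt{pN'},\qquad\Big\|\sum_k\mathcal X_k'\mathcal X_kD_k\Big\|_2\le CN'\max_k\|D_k\|_2.$$
The argument of $\Pi$ is therefore within $C(\sqrt{p/N'}+d\sqrt{\ell/n})$ of $L$. Conclude with (6) and $p/N'\le C(p/N+1/n)$. ∎

### D.3 Proof of Theorem 3

Condition on the vectors $G$ and on the first halves of all series, on the event of Proposition 3. All batches are then independent. An entry with $|\check S_{ij}|>\alpha$ lies in the support of $S_k$. Every other entry satisfies $|(B_k)_{ij}|\le2\alpha+\theta\le R$.

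**The mean of one entry.** Fix an entry of the second kind, and let $x=(B_k)_{ij}/R$. The means $\bar t_u$ obey the recursion of Step 4 with $Z^{(u)}_{ij}/R$ replaced by its mean $x_u$. By Proposition 2, $|x_u-x|\le p^{-20}/R$.

Let $T_u$ be the Chebyshev polynomials, and put $\Delta_u=\bar t_u-T_u(x)$. Then $\Delta_0=0$, $\Delta_1=x_1-x$, and
$$\Delta_{u+1}=2x\Delta_u-\Delta_{u-1}+2(x_{u+1}-x)\bar t_u.$$
The response of this recursion at lag $v$ is the Chebyshev polynomial of the second kind, which is bounded by $v+1$ on $[-1,1]$. Since $M\le d\le p$ and $R\ge p^{-1/2}$, induction gives $|\bar t_u|\le2$ and $|\Delta_u|\le4M^2p^{-20}/R$.

The mean of $(Q_k)_{ij}$ is thus within $4p^{-19}$ of $f((B_k)_{ij})$, where $f(R\sin t)=(R/M)\sin Mt$. On $[-R,R]$,
$$|f(b)|\le R/M,\qquad|f(b)-b|\le2M^2|b|^3/R^2.$$

**Bias.** Use the first bound on the support of $S_k$ and the second off it. Summing along lines,
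$$\|\mathbb EQ_k-L\|_2\le d(R/M+\theta)+2pM^2\theta^3/R^2+4p^{-18}.$$
We have $R/M\ge c/\sqrt{nd}$, so (B) gives $\theta M/R\le C\sqrt{d/p}$. The display is therefore at most $CdR/M$. Put $\chi=d\ell^{5/2}/\sqrt{n\log K}$. The choices of $R$ and $M$ give $dR/M\le C(\chi+\chi^2)$.

**Variance.** By independence and Proposition 2, the $L^2$ norm of $t_M$ is at most $(1+2e^{C\ell^2}/R)^M$. This is at most $K^{1/4}$ when the constant defining $M$ is small. Since $R\le C$,
$$\mathbb E\Big\|K^{-1}\sum_k(Q_k-\mathbb EQ_k)\Big\|_F^2\le Cp^2K^{-1/2}\le p^{-10}.$$
By (6), the risk is at most $Cr\{1\wedge(\chi+\chi^2)^2\}+Crp^{-5}\le Cr\chi^2$. ∎

### D.4 Proof of Theorem 4

Write $K$ for the number of series used, so that $K\le2e^p$. Except with probability $2e^{p-p^2}$, every series has $\|G\|_2\le p^{-23}$. Condition on these vectors.

Fix a line. For $\|\Lambda\|_\infty\le\theta$, define
$$a^{(k)}_e=(B_k-\Lambda)_e^2+\varrho,\qquad u_h(\Lambda)=K^{-1}\sum_kE_h(a^{(k)})\ge\varrho^{d+1}.$$
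The factors in each product defining $U_h$ are independent. By Proposition 2, each has mean $a_e^{(k)}+O(p^{-20})=a_e^{(k)}\{1+O(p^{-10})\}$. Hence $\mathbb EU_h=\{1+O(p^{-9})\}u_h$.

Expand $U_h$ into at most $(5p)^{d+1}$ terms. Each is a monomial in $\Lambda$ and $\varrho$, bounded by one, times an average over $k$ of a product of at most $2d+2$ independent entries. Therefore
$$\mathbb E\sup_\Lambda|U_h-\mathbb EU_h|\le e^{Cd\ell^2}/\sqrt K.$$
For large $C_0$, Markov's inequality shows that, with probability $1-p^{-5}$,
$$u_h/2\le U_h\le2u_h$$
for every $\Lambda$, every line and both values of $h$.

At $\Lambda=L$, condition (A3) gives $\mathrm{tail}(a^{(k)})\le p\varrho$ for every $k$. By the upper bound in Lemma 2, $L$ satisfies (3).

Conversely, if $\Lambda$ satisfies (3), then $u_{d+1}\le16(d+1)p\varrho\,u_d\le16p^{-8}u_d$. By the lower bound in Lemma 2, each line has some $k$ with $\mathrm{tail}(a^{(k)})\le16p^{-8}$. In that line, all but $d$ entries of $B_k-\Lambda$ are at most $4p^{-4}$ in absolute value. The same then holds for all but $2d$ entries of $L-\Lambda$, and the remaining entries are at most $2\theta$.

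Every absolute line sum of $L-\Lambda$ is thus at most $4d\theta+4p^{-3}\le8d\theta$. Hence $\|\Lambda-L\|_2\le8d\theta$, and (6) completes the proof. ∎
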